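# Covering the Grassmann Space with Few Amplitude Levels: Sharp Thresholds and Reed–Solomon-Based Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many distinct coordinate amplitudes a code of complex lines needs in order to match the average chordal covering radius of a random code. The question is motivated by the multi-level character-Reed–Solomon (CRS) codes proposed by Riasat and Mahdavifar. We consider the uniform source and codes of length $n$ and size $M$, where $n,M\to\infty$ and $\ln M=O(n)$. For any fixed positive tolerance in $\ln M$, the least number of amplitude levels is
$$\left\lceil\frac{\ln n+O(\ln\ln n)}{4\operatorname{arccosh}(1/s)}\right\rceil,\qquad s=1-M^{-1/(n-1)}.$$
For a fixed number $\ell$ of levels, the threshold is at $\ln M\asymp n^{1-1/(4\ell)}$. For constant-modulus codes it is therefore at $n^{3/4}$.

The lower bound allows arbitrary phases and lets each codeword have its own levels. When $M=p^k$ for a prime $p\ge n^2$, the upper bound is attained by Reed–Solomon codes with suitably labeled symbols. The levels are explicit, and the labels are obtained by a probabilistic argument.

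## I. Introduction

A finite set of lines in $\mathbb C^n$ is a quantizer for the Grassmann space $G_{1,n}(\mathbb C)$. Its average covering radius is the mean chordal distance from a source line to the nearest codeword. Riasat and Mahdavifar [1] computed this quantity for random codes and compared it with that of CRS codes, which are obtained by applying an additive character to each symbol of a Reed–Solomon (RS) code. Closely related codes have been used for precoding with limited feedback [2].

### A. Problem Motivation

All coordinates of a CRS codeword have the same modulus. The experiments in [1] show CRS codes falling behind random codes on a Gaussian source, and the authors attribute the gap to this constraint. They suggest that unequal amplitudes are needed to reach the random-coding bound, and they leave multi-level CRS codes for future work.

This raises two questions. At what code size does constant modulus become an obstacle? Beyond that size, how many levels remove the obstacle? A lower bound in terms of the number of levels limits every multi-level extension of CRS codes, whatever its algebraic structure or covering algorithm.

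### B. Related Work

The asymptotic optimality of random Grassmannian codes is known [3], [4]. Constant-modulus beamforming has been studied as equal gain transmission [5]. Even with unlimited feedback, it captures only a fraction of the channel energy that tends to $\pi/4$ [6]. Codebooks over QAM and PSK alphabets appear in [7], [8]. For sources whose amplitudes are asymptotically constant, [1] compares high-rate CRS codes with random codes up to a constant factor. To our knowledge, no earlier work locates the number of levels needed to match random codes.

The closest results concern a scalar problem. Wu and Verdú [9] used Gauss–Hermite quadrature to show that real constellations approach the Gaussian channel capacity exponentially fast in their size. Ma, Wu and Yang [10] determined that exponent up to constant factors, using the low rank of moment matrices, and left its exact value open. We use both of these ideas. The constant in our result requires the exact exponent in a circularly symmetric version of their problem.

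Rescaled Gaussian quadrature rules appear in [11]. Our choice of scale was suggested by the approximation of $1/x$ by exponential sums [12]. Combining an outer RS code with random inner maps goes back at least to Thommesen [13]. Other tools are credited where they are used.

### C. Our Contribution

Throughout, the source is uniform on $G_{1,n}(\mathbb C)$. We measure a code by its *rate penalty*, which is essentially the number of nats by which a random code with the same average covering radius is smaller. A penalty of $o(1)$ corresponds to a factor $1+o(1/n)$ in the radius. Both of our bounds are governed by $n\kappa^{4\ell}$, where
$$\kappa=\frac{s}{1+\sqrt{1-s^2}},\qquad s=1-M^{-1/(n-1)}.$$

First, we prove a non-asymptotic bound on the fraction of the space covered by any $\ell$-level code. When $n,M\to\infty$ and $\ln M=O(n)$, it shows that a bounded penalty requires $n\kappa^{4\ell}=O(1)$.

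Second, in the same regime, we show that a penalty of at most $o(1)$ is attainable when $n\ell^2\kappa^{4\ell}\to0$. If $M=p^k$ for a prime $p\ge n^2$, multi-level CRS codes with scrambled phases attain it. If the phases must come from a generalized RS code, a penalty below one bit is still attainable. These are existence results, and we give no efficient covering algorithm.

Section II sets up the notation and proves an identity for Laguerre functions. Section III contains the lower bound and Section IV the construction. Section V combines them, and Section VI lists open questions.

## II. Preliminaries

We write $N$ for a standard complex Gaussian variable, with density $\varphi(y)=e^{-|y|^2}/\pi$, and $N^m$ for a vector of $m$ independent copies. Euler's constant is $\gamma$. A nonzero vector is identified with the line it spans.

### A. Rate Penalty and Amplitude Levels

Let $\langle x,y\rangle=x^\dagger y$. The chordal distance is given by $d(x,y)^2=1-|\langle x,y\rangle|^2/(\|x\|^2\|y\|^2)$. For a uniform line $y$ and $0\le D\le1$,
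$$\Pr[d(x,y)^2\le D]=D^{n-1}.\tag{1}$$

An *$(n,M)$ code* is a nonempty set $\mathcal C$ of at most $M$ lines in $\mathbb C^n$. Its average covering radius is $\bar\rho(\mathcal C)=\mathbb E\,d(y,\mathcal C)$. By [1, Theorem 2], the mean of $\bar\rho$ over $M$ independent uniform lines is
$$\rho_{\rm rand}=\frac{\Gamma(1+a)\Gamma(M+1)}{\Gamma(M+1+a)},\qquad a=\frac1{2(n-1)}.$$
Log-convexity of $\Gamma$ places $\Gamma(M+1+a)/\Gamma(M+1)$ between $M^a$ and $(M+1)^a$. Hence
$$\ln M+2(n-1)\ln\rho_{\rm rand}\le0,\tag{2}$$
and the left side tends to $-\gamma$ as $n,M\to\infty$.

**Definition 1.** The *rate penalty* of an $(n,M)$ code is $\Delta(\mathcal C)=2(n-1)\ln(\bar\rho(\mathcal C)/\rho_{\rm rand})$.

**Definition 2.** A vector is *$\ell$-level* if the moduli of its coordinates take at most $\ell$ values. A code is *$\ell$-level* if each of its codewords is.

Put $U=M\,d(y,\mathcal C)^{2(n-1)}$. The union bound and (1) give $\Pr[U\le u]\le u$. Together with Jensen's inequality and (2), this yields
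$$\mathbb E(\ln U)_-\le1,\qquad \mathbb E\ln U\le\Delta(\mathcal C).\tag{3}$$
Thus every code has $\Delta\ge-1$. A code with bounded penalty is therefore also within a bounded number of nats of an optimal code.

### B. Laguerre Functions

We use the following facts from [14]. The Laguerre polynomials $L_j$ form an orthonormal basis of $L^2([0,\infty),e^{-t}dt)$. For $t\ge0$ and $|\omega|<1$,
$$\sum_{j\ge0}L_j(t)\omega^j=\frac{e^{-t\omega/(1-\omega)}}{1-\omega},\qquad |L_j(t)|\le e^{t/2},\qquad\int_0^\infty L_j(2t)e^{-t}dt=(-1)^j.\tag{4}$$

The Gauss–Laguerre rule has positive weights $w_1,\dots,w_\ell$, and its nodes $t_1,\dots,t_\ell\in(0,4\ell)$ are the zeros of $L_\ell$. For smooth $F$ with $F^{(2\ell)}\ge0$,
$$\sum_aw_aF(t_a)\le\int_0^\infty F(t)e^{-t}dt,\tag{5}$$
with equality for polynomials of degree less than $2\ell$.

To a squared radius $D\in(0,1)$ we attach the parameters
$$s=1-D,\qquad\eta=\sqrt{1-s^2},\qquad\kappa=\frac s{1+\eta},\qquad\theta=\frac{1+\kappa}{1-\kappa}.\tag{6}$$
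They satisfy
$$s=\frac{2\kappa}{1+\kappa^2},\qquad\eta=\frac{1-\kappa^2}{1+\kappa^2}=1-s\kappa,\qquad\ln\frac1\kappa=\operatorname{arccosh}\frac1s.$$
For $x,y\in\mathbb C$, define
$$\psi_j(y)=e^{-(\theta-1)|y|^2/2}L_j(\theta|y|^2),\qquad T(x)=\frac{|x|^2}{s\eta}.$$
Since $|N|^2$ is exponentially distributed, the functions $\sqrt\theta\,\psi_j$ form an orthonormal basis of the radial functions in $L^2(\varphi)$. Both of our bounds rest on the next lemma.

**Lemma 1.** *For all $j\ge0$ and $x\in\mathbb C$, we have $\|\psi_j\|_\infty\le\kappa^{-j}/(1-\kappa)$ and*
$$\mathbb E\psi_j(N)=(1-\kappa)(-\kappa)^j,\tag{7}$$
$$\mathbb E\psi_j(x+\sqrt DN)=\frac{1-\kappa}{\eta}\,\kappa^je^{-(1-\eta)T(x)}L_j(2T(x)).\tag{8}$$

*Proof.* By (4),
$$\sum_j\psi_j(y)\omega^j=\frac{e^{-\tau|y|^2}}{1-\omega},\qquad\tau=\frac\kappa{1-\kappa}+\frac{\theta\omega}{1-\omega}=\frac{\kappa+\omega}{(1-\kappa)(1-\omega)}.$$
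If $|\omega|\le\kappa$, then $\operatorname{Re}\frac\omega{1-\omega}\ge-\frac\kappa{1+\kappa}$, so $\operatorname{Re}\tau\ge0$. Cauchy's estimate on $|\omega|=\kappa$ gives the uniform bound. We may therefore take expectations term by term when $|\omega|<\kappa$.

At $y=N$ the expectation of the series is $1/((1-\omega)(1+\tau))=(1-\kappa)/(1+\kappa\omega)$, which gives (7). Next,
$$\mathbb Ee^{-\tau|x+\sqrt DN|^2}=\frac1{1+\tau D}\exp\Big(-\frac{\tau|x|^2}{1+\tau D}\Big).$$
Substituting $D=(1-\kappa)^2/(1+\kappa^2)$ gives
$$(1-\omega)(1+\tau D)=\frac{\eta(1-\kappa\omega)}{1-\kappa},\qquad\frac{\tau|x|^2}{1+\tau D}=\Big(1-\eta+\frac{2\kappa\omega}{1-\kappa\omega}\Big)T(x).$$
Comparing with the generating function in (4) at $\kappa\omega$ proves (8). ∎

## III. A Lower Bound for Multi-Level Codes

We construct one set that contains most of the Grassmann space but little of any ball centered at an $\ell$-level vector. The set does not depend on the values of the levels.

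### A. A Typical Set for the Gaussian Source

**Lemma 2.** *Let $m,\ell\ge1$, let $D\in(0,1)$, and put $\mathcal E=m(1-\kappa)^3\kappa^{4\ell}$. There is a set $\mathcal G\subseteq\mathbb C^m$, defined by the moduli of the coordinates, such that $\Pr[N^m\notin\mathcal G]\le1/24$ and*
$$\Pr[x+\sqrt DN^m\in\mathcal G]\le e^{24-\mathcal E/1536}$$
*for every $\ell$-level vector $x\in\mathbb C^m$.*

*Proof.* Put $K=48$, $B=2\kappa^{-2\ell}/\sqrt{1-\kappa}$ and $\Psi=2\sum_{j=0}^{2\ell}\kappa^{-j}|\psi_j|$. Since $\|\psi_j\|_{L^2(\varphi)}^2=1/\theta\le1-\kappa$, summing geometric series and using Lemma 1 gives
$$2\sum_{j=0}^{2\ell}\kappa^{-j}\|\psi_j\|_{L^2(\varphi)}\le B,\qquad\|\Psi\|_\infty\le\frac{B^2}{2(1-\kappa)}.\tag{9}$$
Let $\mathcal G$ consist of the vectors $y$ that satisfy
$$\sum_i\Psi(y_i)^2\le KmB^2,\qquad2\sum_{j=0}^{2\ell}\kappa^{-j}\Big|\sum_i\big(\psi_j(y_i)-\mathbb E\psi_j(N)\big)\Big|\le K\sqrt m\,B.$$
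By (9) and Markov's inequality, $N^m$ violates each condition with probability at most $1/K$.

Now fix an $\ell$-level vector $x$. Choose a real polynomial $P$ of degree at most $\ell$ that vanishes at every $T(x_i)$, normalized so that $\int_0^\infty P(t)^2e^{-t}dt=1$. Expand $P(t)^2=\sum_{j=0}^{2\ell}b_jL_j(2t)$. By (4),
$$|b_j|=\Big|2\int_0^\infty P(t)^2L_j(2t)e^{-2t}dt\Big|\le2,\qquad\sum_j(-1)^jb_j=1.$$
Hence $g=\sum_jb_j\kappa^{-j}\psi_j$ satisfies $|g|\le\Psi$. By (7) and (8),
$$\mathbb Eg(N)=1-\kappa,\qquad\mathbb Eg(x_i+\sqrt DN)=0\quad\text{for all }i.$$

Let $u=(1-\kappa)/(2KB^2)$, so that $|ug|\le1/2$ by (9). The product $\Pi(y)=\prod_i(1+ug(y_i))$ is positive and has mean one at $y=x+\sqrt DN^m$. For $y\in\mathcal G$, the inequality $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$ gives
$$\ln\Pi(y)\ge u\big(m(1-\kappa)-K\sqrt mB\big)-u^2KmB^2=\frac{\mathcal E}{16K}-\frac{\sqrt{\mathcal E}}4\ge\frac{\mathcal E}{32K}-\frac K2.$$
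Markov's inequality for $\Pi$ completes the proof. ∎

### B. Coverage Fraction

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge8$, let $D\in(0,1)$, and let $\mathcal C\subseteq G_{1,n}(\mathbb C)$ be an $\ell$-level code. Then, for a uniform line $y$,*
$$\Pr[d(y,\mathcal C)^2\le D]\le\frac14+C_0|\mathcal C|D^{n-1}\exp\big(-c_0\,n(1-\kappa)^3\kappa^{4\ell}\big).$$

*Proof.* Put $m=\lfloor n/2\rfloor$. We first compare spherical and Gaussian marginals, in the manner of Diaconis and Freedman [15]. Let $w$ be uniform on the unit sphere of $\mathbb C^{n'}$, where $n'\in\{n-1,n\}$, and put $a=n'-m-1\ge n/4$. The projection of $\sqrt n\,w$ onto an $m$-dimensional subspace has density
$$\frac{(n'-1)!}{a!\,(\pi n)^m}\Big(1-\frac{\|z\|^2}n\Big)_+^a.$$
Its ratio to the density of $N^m$ is largest at $\|z\|^2=n-a$. By Stirling's bounds, this ratio is at most
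$$\frac{(n'-1)!\,e^n}{n^{n'-1}}\cdot\frac{a^ae^{-a}}{a!}\le\frac n{n-1}\cdot\frac{e\sqrt n}{\sqrt{2\pi a}}\le3.\tag{10}$$

Fix two disjoint blocks of $m$ coordinates. Call a line *typical* if both blocks of a representative of norm $\sqrt n$ lie in the set $\mathcal G$ of Lemma 2. By (10), the other lines have measure at most $2\cdot3/24=1/4$.

Let $c$ be a codeword of unit norm, and choose a block $I$ with $\|c_I\|^2\le1/2$. A uniform line at squared distance $D'\le D$ from $c$ is spanned by
$$y=\sqrt{n(1-D')}\,c+\sqrt{nD'}\,w,$$
where $w$ is uniform on the unit sphere of $c^\perp$.

The block $w_I$ depends only on the projection of $w$ onto an $m$-dimensional subspace of $c^\perp$. By (10), the density of $\sqrt n\,w_I$ is at most three times the centered Gaussian density with covariance $\mathrm{Id}-c_Ic_I^\dagger$. That density is at most twice the density of $N^m$. Also, the density of $\sqrt{D'}N^m$ is at most $(D/D')^m$ times that of $\sqrt DN^m$. Since $\sqrt{n(1-D')}\,c_I$ is $\ell$-level, Lemma 2 gives
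$$\Pr[y_I\in\mathcal G]\le6(D/D')^me^{24-\mathcal E/1536}.$$

Integrate over $D'\in(0,D)$ against the density $(n-1)D'^{\,n-2}$ given by (1). Since $(n-1)/(n-1-m)\le3$, the typical lines within squared distance $D$ of $c$ have measure at most $18D^{n-1}e^{24-\mathcal E/1536}$. Summing over $c$ and using $m\ge n/3$ proves the theorem. ∎

**Corollary 1.** *Let $n\ge8$, $\delta\ge0$ and $M'=Me^{-2\delta-3}>1$. Let $\kappa'$ be given by (6) for $D'=(M')^{-1/(n-1)}$. If some $\ell$-level $(n,M)$ code has $\Delta\le\delta$, then*
$$n(1-\kappa')^3(\kappa')^{4\ell}\le C_1(\delta+1),$$
*where $C_1$ is an absolute constant.*

*Proof.* By (3), $\mathbb E(\ln U)_+\le\delta+1$. Hence $\ln U\le2\delta+3$ with probability at least $1/2$. This is the event $d(y,\mathcal C)^2\le D'$. Apply Theorem 1 at $D'$, noting that $M(D')^{n-1}=e^{2\delta+3}$. ∎

## IV. Multi-Level Character-Reed–Solomon Codes

**Definition 3.** Let $p$ be prime, let $\chi(b)=e^{2\pi\mathrm ib/p}$, and let $\alpha_1,\dots,\alpha_n\in\mathbb F_p$ be distinct. For each $i$, fix a *phase map* $h_i:\mathbb F_p\to\mathbb F_p$ and an *amplitude map* $A_i$ from $\mathbb F_p$ to a common set of $\ell$ positive numbers. The *$\ell$-level CRS code* of dimension $k$ consists of the lines
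$$\big(A_i(f(\alpha_i))\,\chi(h_i(f(\alpha_i)))\big)_{i=1}^n,$$
where $f$ ranges over the polynomials of degree less than $k$ over $\mathbb F_p$. The code has *linear phases* if $h_i(b)=v_ib$ with $v_i\ne0$ for all $i$.

Taking $\ell=1$ and $h_i(b)=b$ gives the CRS codes of [1] over prime fields.

In this section $D=M^{-1/(n-1)}$. We consider a sequence of parameters such that, for some fixed $r$,
$$n,M\to\infty,\qquad\ln M\le rn,\qquad n\ell^2\kappa^{4\ell}\to0.\tag{11}$$
Then $ns\to\infty$, while $D$, $\eta$ and $1-\kappa$ stay bounded away from zero. Implied constants may depend on $r$.

### A. The Amplitude Profile

Let $V\in\mathbb C$ have a uniform phase, independent of its modulus, and let
$$\Pr[|V|^2=\eta t_a]=Z^{-1}\eta w_ae^{(1-\eta)t_a},\qquad a=1,\dots,\ell,$$
where $Z$ is the normalizing constant. Let $\varphi_\ell$ be the density of $Y=\sqrt sV+\sqrt DN$, with $N$ independent of $V$.

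**Lemma 3.** *Under (11),*
$$\|\varphi_\ell/\varphi-1\|^2_{L^2(\varphi)}=o(1/n),\qquad\mathbb E|V|^2=1+o(n^{-1/2}),\qquad\mathbb Ee^{|V|^2/2}=O(1).$$
*If in addition $\ell\to\infty$, then $V$ converges in law to $N$.*

*Proof.* Put $e_j=\sum_aw_aL_j(2t_a)-(-1)^j$. Then $e_j=0$ for $j<2\ell$. By (4), (5) and $t_a<4\ell$,
$$|e_j|\le1+\sum_aw_ae^{t_a}\le1+e\sum_aw_ae^{(1-1/(4\ell))t_a}\le1+4e\ell\le12\ell.$$

Lemma 1 gives $Z\,\mathbb E\psi_j(Y)-\mathbb E\psi_j(N)=(1-\kappa)\kappa^je_j$. The function $\varphi_\ell/\varphi$ is radial and bounded, so Parseval's identity yields
$$\|Z\varphi_\ell/\varphi-1\|^2_{L^2(\varphi)}=(1-\kappa^2)\sum_{j\ge2\ell}\kappa^{2j}e_j^2\le144\,\ell^2\kappa^{4\ell}=o(1/n).$$
The left side equals $(Z-1)^2+Z^2\|\varphi_\ell/\varphi-1\|_{L^2(\varphi)}^2$. This proves the first claim and shows that $Z=1+o(n^{-1/2})$.

For real $z<1$, define $\omega\in(-1,1)$ by $(1+\omega)/(1-\omega)=\eta(1-z)$. By (4),
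$$Z\,\mathbb Ee^{z|V|^2}=\frac1{1-z}+\eta(1-\omega)\sum_{j\ge2\ell}e_j\omega^j.\tag{12}$$
At $z=0$ we have $\omega=-\kappa^2$. Differentiating there gives
$$Z\,\mathbb E|V|^2-1=O(\ell^2\kappa^{4\ell-2})=O(\ell\kappa^{2\ell})=o(n^{-1/2}),$$
which proves the second claim. By (5), the left side of (12) is at most $1/(1-z)$, which proves the third. If $\ell\to\infty$, the sum in (12) tends to zero for each fixed $z$, so $|V|^2$ converges to the exponential law. ∎

It suffices to prove the theorem of this section along subsequences. We therefore assume that $s\to s_*=1-D_*<1$ and that the law of $V$ converges. If $s_*>0$, then (11) forces $\ell\to\infty$, so the limit law is Gaussian.

### B. Covering a Typical Line

**Lemma 4.** *Fix $z\in\mathbb R$ and $0<\lambda<e^z$. Let $X\in\mathbb C^n$ have independent coordinates distributed as $\sqrt sV$. For all but an $o(1)$ fraction of the lines $y$, there are a set $\mathcal A\subseteq\mathbb C^n$ and positive numbers $\beta_i$ with $\sum_i\beta_i\le n\ln^2n$ such that:*

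*(a) $d(x,y)^2\le D(1+z/n)$ for all $x\in\mathcal A$;*

*(b) $\Pr[X\in\mathcal A]=\lambda/M$;*

*(c) $\Pr[X\in\mathcal A\mid X_I]\le C\sqrt n\,M^{-1}\prod_{i\in I}\beta_i$ for all $I\subseteq\{1,\dots,n\}$, with $C$ independent of $n$, $y$ and $I$.*

*Proof.* We change measure to the law of $X$ given $X+\sqrt DN^n=y$ and apply a local limit argument.

*Step 1: One coordinate.* Put $G=\sqrt DV-\sqrt sN$, and define $\xi=(\xi^0,\xi^1)\in\mathbb R\times\mathbb C$ by
$$\xi^0=\frac{|N|^2-|Y|^2}{\sqrt s}=\sqrt s\,(|G|^2-|Y|^2)-2\sqrt D\operatorname{Re}(\bar GY),$$
$$\xi^1=\bar VN=\sqrt{sD}\,(|Y|^2-|G|^2)+(D-s)\operatorname{Re}(\bar GY)+\mathrm i\operatorname{Im}(\bar GY).$$
By Lemma 3, every moment of $\xi$ is bounded, and both $\mathbb E\xi$ and $\mathbb E|Y|^2-1$ are $o(n^{-1/2})$.

Conditioning on $Y=y$ reweights the law of $V$ by $\exp((2\sqrt s\operatorname{Re}(\bar Vy)-s|V|^2)/D)$. The conditional law of $\xi$ therefore converges, with all its moments, locally uniformly in $y$. In the limit, $G$ is independent of $Y$, is rotation invariant, and has unit variance. It is Gaussian if $s_*>0$, and the coefficients of $|G|^2$ vanish if $s_*=0$.

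By uniform integrability, $\mathbb E|\mathbb E[\xi|Y]-\mu(Y)|^2\to0$, where
$$\mu(y)=(|y|^2-1)\big(-\sqrt{s_*},\sqrt{s_*D_*}\big).$$
Likewise, $\mathbb E\operatorname{Cov}(\xi|Y)$ tends to the covariance of
$$\Xi=\big(\sqrt{s_*}\,g_0-2\sqrt{D_*}\,g_1,\ -\sqrt{s_*D_*}\,g_0+(D_*-s_*)g_1+\mathrm ig_2\big),$$
where $g_0,g_1,g_2$ are independent centered real normals with variances $1,\frac12,\frac12$.

The variance of $\Xi^0$ is $1+D_*$. Let $\zeta_*$ have the law of $\Xi^1$ given $\Xi^0=0$. Its real and imaginary parts are independent centered normals with variances $s_*/(2(1+D_*))$ and $1/2$.

*Step 2: A good representative.* By Lemma 3, $\prod_i\varphi_\ell(y_i)/\varphi(y_i)\to1$ in $L^2(\varphi^{\otimes n})$. So an event has probability $1-o(1)$ under $\varphi^{\otimes n}$ exactly when it does under $\varphi_\ell^{\otimes n}$. Put $\beta_i=1/(\pi D\varphi_\ell(y_i))$. The following hold with probability $1-o(1)$:

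1. $\prod_i\varphi_\ell(y_i)/\varphi(y_i)=1+o(1)$.
2. $n^{-1/2}\sum_i(\mathbb E[\xi|y_i]-\mu(y_i))=o(1)$.
3. $n^{-1}\sum_i\operatorname{Cov}(\xi|y_i)=\operatorname{Cov}\Xi+o(1)$ and $n^{-1}\sum_i\mathbb E[|\xi|^3\mid y_i]=O(1)$.
4. At least $n/2$ indices satisfy $1/2\le|y_i|\le2$.
5. $\sum_i\beta_i\le n\ln^2n$.

Properties 2–4 follow from Step 1 and Chebyshev's inequality. For property 5, all $|y_i|^2$ are at most $2\ln n$ with probability $1-o(1)$. Under $\varphi_\ell$, the variable $\beta_i\mathbf 1\{|y_i|^2\le2\ln n\}$ has mean $2\ln n/D$, so Markov's inequality applies.

Under $\varphi^{\otimes n}$, condition on $|\|y\|^2-n|\le\epsilon_n\sqrt n$. If $\epsilon_n\to0$ slowly enough, properties 1–5 still hold with probability $1-o(1)$. The line spanned by $y$ remains uniform. Hence all but an $o(1)$ fraction of lines have a representative $y$ with properties 1–5 and $\|y\|^2=n+o(\sqrt n)$. The last condition gives $\sum_i\mu(y_i)=o(\sqrt n)$. The rest of the proof applies to any sequence of such representatives.

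*Step 3: A local limit.* Let $\mathbb E_y$ denote expectation over $X$ given $X+\sqrt DN^n=y$. Under this law the coordinates are independent. Define
$$S=\frac{\|y-X\|^2}D-\|y\|^2=\sqrt s\sum_i\xi_i^0,\qquad\zeta=\frac{\langle X,y-X\rangle}{\sqrt{nsD}}=\frac1{\sqrt n}\sum_i\xi_i^1.$$
By properties 2 and 3 and Lyapunov's theorem, $(S/\sqrt{ns},\zeta)$ converges in law to $\Xi$. We claim that, for continuous compactly supported $F$,
$$\sqrt{ns}\;\mathbb E_yF(S,\zeta)\to\frac1{\sqrt{2\pi(1+D_*)}}\int_{\mathbb R}\mathbb EF(t,\zeta_*)\,dt.\tag{13}$$

We follow the Fourier proof of the non-lattice local limit theorem [16, Chapter 10]. Let $\Phi_i$ be the characteristic function of $\xi_i$, and fix $K>0$ and $b\in\mathbb R^2$. For the indices in property 4, there is a constant $c>0$ such that
$$|\Phi_i(u,0)|^2\le1-cu^2\qquad(|u|\le K\sqrt s).$$
For small $u$ this follows from Taylor's formula, since the variances are bounded below and the third moments above. Other values of $u$ occur only when $s_*>0$. In that case the limiting conditional law of $\xi^0$ has a density, and the bound follows by compactness.

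Apply $1-\cos(v+v')\ge\frac12(1-\cos v)-(1-\cos v')$ to the symmetrization of $\xi_i$. This gives $|\Phi_i(u,b/\sqrt n)|^2\le1-cu^2/2+O(1/n)$. Multiplying over these indices,
$$\big|\mathbb E_ye^{\mathrm ivS/\sqrt{ns}+\mathrm ib\cdot\zeta}\big|=O(e^{-cv^2/8})\qquad(|v|\le K\sqrt{ns}).$$

Fourier inversion and dominated convergence now prove (13) for $F(t,\zeta)=h(t)e^{\mathrm ib\cdot\zeta}$, whenever $h$ is continuous and integrable with compactly supported Fourier transform. Take $h(t)=h_0(t)e^{\mathrm iat}$ for $a\in\mathbb R$, where $h_0$ is a strictly positive function of this kind. Lévy's continuity theorem, applied to the measures weighted by $h_0$, gives (13) in general.

*Step 4: The set $\mathcal A$.* Regard $S$ and $\zeta$ as functions of $x\in\mathbb C^n$. For a large constant $L$, let $\mathcal A_0$ be the set where
$$-L<S-|\zeta|^2<z-1/L,\qquad|\operatorname{Re}\zeta|<L,\qquad|\operatorname{Im}\zeta|<1.$$
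On $\mathcal A_0$ we have $\|x\|^2=s\|y\|^2-DS-2\sqrt{nsD}\operatorname{Re}\zeta=(1+o(1))ns$. Consequently,
$$\|y\|^2d(x,y)^2=\|y-x\|^2-\frac{|\langle x,y-x\rangle|^2}{\|x\|^2}=D\big(\|y\|^2+S-|\zeta|^2+o(1)\big).$$
So (a) holds on $\mathcal A_0$ and on all its rotations $e^{\mathrm i\vartheta}\mathcal A_0$.

On $\mathcal A_0$, the argument of $\langle x,y\rangle=\|x\|^2+\sqrt{nsD}\,\zeta$ is at most $(1+o(1))\sqrt{D/(ns)}$ in absolute value. We may thus take $\mathcal A$ to be a union of $(1-o(1))\pi\sqrt{ns/D}$ disjoint rotations of $\mathcal A_0$.

By Bayes' rule and property 1, $\Pr[X\in\mathcal A_0]=(1+o(1))D^n\,\mathbb E_y[e^S\mathbf 1_{\mathcal A_0}]$. By (13),
$$\liminf\sqrt{ns}\;\mathbb E_y[e^S\mathbf 1_{\mathcal A_0}]\ge\frac{e^{z-1/L}-e^{-L}}{\sqrt{2\pi(1+D_*)}}\;\mathbb E\big[e^{|\zeta_*|^2};\,|\operatorname{Re}\zeta_*|<L,\ |\operatorname{Im}\zeta_*|<1\big].$$
As $L\to\infty$, the right side tends to
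$$\frac{e^z}{\sqrt{2\pi(1+D_*)}}\cdot\sqrt{\frac{1+D_*}{2D_*}}\cdot\frac2{\sqrt\pi}=\frac{e^z}{\pi\sqrt{D_*}}.$$
The law of $X$ is rotation invariant and $D^{n-1}=1/M$. Hence $\Pr[X\in\mathcal A]\ge\lambda/M$ for a large fixed $L$ and all large $n$.

Finally, $S\le C'$ on $\mathcal A_0$ for a constant $C'$. Therefore
$$\Pr[X\in\mathcal A_0\mid X_I]\le e^{C'+\|y\|^2}\prod_{i\notin I}\mathbb Ee^{-|y_i-X_i|^2/D}=(1+o(1))e^{C'}D^n\prod_{i\in I}\beta_i.$$
The same bound holds for each of the $O(\sqrt n)$ rotations, which proves (c). The law of $X$ has no atoms, so we can shrink $\mathcal A$ to obtain equality in (b). ∎

### C. Average Covering Radius

For an $(n,M)$ code $\mathcal C$ and a uniform line $y$, put $\Theta=n(d(y,\mathcal C)^2/D-1)$. By (1) and the union bound, for $t\ge0$,
$$\Pr[\Theta\le-t]\le(1-t/n)_+^{n-1},\qquad\text{so}\qquad\mathbb E\,\Theta_-\le1.\tag{14}$$
The exceptional lines in Lemma 4 could still dominate $\mathbb E\,\Theta$. We exclude this by convexity, as in the small deviation inequality of Paouris and Valettas [17].

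**Lemma 5.** *Let $K>0$, $n\ge8$ and $ns>K+3$. If an $(n,M)$ code satisfies $\Pr[\Theta>K]\le1/4$, then*
$$\Pr[\Theta\ge t]\le3^{-(Dt-K-3)/(K+6)}\qquad\text{whenever }Dt\ge K+3.$$

*Proof.* Let $u$ be uniform in the unit ball of $\mathbb C^n$, and let $\nu(u)=\max_c|\langle c,u\rangle|$ over the codewords of unit norm. Then $\nu^2=\|u\|^2(s-D\Theta/n)$.

Since $\nu$ is convex, the Brunn–Minkowski inequality shows that $\Pr[\nu\le a]$ is log-concave in $a$. It is also nondecreasing, so $J(b)=\Pr[\nu^2\le b]$ is log-concave in $b$.

By (14), $J(s+3/n)\ge0.9$. If $\Theta\le K$ and $\|u\|^2\ge1-3/n$, then $\nu^2>s-(K+3)/n$. Thus $J(s-(K+3)/n)\le1/4+e^{-3}\le0.3$. Log-concavity gives $J(s-Dt/n)\le3^{-(Dt-K-3)/(K+6)}$. The lemma follows because $\Theta\ge t$ implies $\nu^2\le s-Dt/n$. ∎

**Theorem 2.** *Assume (11).*

*(i) There are $\ell$-level $(n,M)$ codes with $\Delta\le o(1)$.*

*(ii) If $M=p^k$ for a prime $p\ge n^2$, then for any evaluation points these can be taken to be $\ell$-level CRS codes of dimension $k$.*

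*(iii) In the setting of (ii), there are $\ell$-level CRS codes with linear phases and $\Delta\le\gamma+o(1)$.*

*Proof.* For (i), draw $M$ independent copies of the vector $X$ of Lemma 4. For (ii) and (iii), give the symbol $b\in\mathbb F_p$ in position $i$ the label
$$X_i(b)=A_i(b)\,\chi(h_i(b))\,e^{\mathrm i\vartheta_i(b)}.$$
The $A_i(b)$ are independent copies of $\sqrt s|V|$. The dithers $\vartheta_i(b)$ are independent and uniform on $[-\pi/p,\pi/p]$. In (ii), the values $h_i(b)$ are independent and uniform. In (iii), $h_i(b)=v_ib+v_i'$ with $v_i,v_i'$ independent and uniform in $\mathbb F_p$. The three families are independent of one another.

Each label is distributed as $\sqrt sV$, and different positions are independent. Within a position the labels are independent in (ii) and pairwise independent in (iii). The codeword of $f$ is $X(f)=(X_i(f(\alpha_i)))_i$.

*Coverage of one line.* Fix $z$, $\lambda$, $y$ and $\mathcal A$ as in Lemma 4. Let $W$ count the codewords in $\mathcal A$, so that $\mathbb EW=\lambda$. In (i), $\Pr[W=0]\le e^{-\lambda}$.

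In the other cases, let $E_f$ be the event $X(f)\in\mathcal A$. Write $f'\sim f$ if the two polynomials agree at some evaluation point. Each $f$ has at most $nM/p$ such neighbors, including itself, so
$$B_1:=\sum_f\sum_{f'\sim f}\Pr[E_f]\Pr[E_{f'}]\le\lambda^2n/p=o(1).$$
At most $Mp^{-|I|}$ polynomials $f'\ne f$ agree with $f$ exactly on a given set $I$ of positions. For such $f'$, the coordinates of $X(f')$ outside $I$ are independent of $X(f)$. By Lemma 4(c),
$$B_2:=\sum_f\sum_{\substack{f'\sim f\\f'\ne f}}\Pr[E_f\cap E_{f'}]\le C\lambda\sqrt n\Big(\prod_i\big(1+\beta_i/p\big)-1\Big)=O\Big(\frac{n^{3/2}\ln^2n}p\Big)=o(1).$$

In (ii), $E_f$ is independent of the family of all $E_{f'}$ with $f'\not\sim f$. Under this hypothesis, the Chen–Stein bound [18, Theorem 1] states that $|\Pr[W=0]-e^{-\lambda}|\le B_1+B_2$.

In (iii), $\mathbb EW^2\le\lambda+\lambda^2+B_2$. The second moment method, used similarly for lattices and linear codes in [19], gives $\Pr[W=0]\le1/(1+\lambda)+o(1)$.

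Now let $\lambda\uparrow e^z$. Over the random code and a uniform line,
$$\limsup\Pr[\Theta>z]\le H(z),\tag{15}$$
where $H(z)=\exp(-e^z)$ in (i) and (ii), and $H(z)=1/(1+e^z)$ in (iii). These are the tail functions of laws with means $m_H=-\gamma$ and $m_H=0$, respectively.

*Choice of a code.* Fix $\varepsilon\in(0,1)$, and choose $K>0$ with $4H(K)<\varepsilon$. Call a realization of the code *regular* if it satisfies the hypothesis of Lemma 5 and, in (iii), has all $v_i\ne0$. By (15) and Markov's inequality, the code is regular with probability at least $1-\varepsilon$ for large $n$. By Lemma 5, there is a constant $K'>0$ such that $\mathbb E(\Theta-K')_+\le\varepsilon$ for every regular code.

For each code, $1+\mathbb E\min(\Theta,K')$ is nonnegative by (14). Integrating (15) shows that its average over the random code is at most $1+m_H+o(1)$. Hence some regular code has
$$\mathbb E\,\Theta\le\frac{1+m_H+o(1)}{1-\varepsilon}-1+\varepsilon.$$
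Letting $\varepsilon\to0$ slowly gives codes with $\mathbb E\,\Theta\le m_H+o(1)$. Since $\bar\rho^{\,2}\le D(1+\mathbb E\Theta/n)$, the limit in (2) yields $\Delta\le m_H+\gamma+o(1)$.

Deleting the dithers moves each codeword by chordal distance at most $\pi/p$. As $\rho_{\rm rand}$ is bounded below, this adds $O(n/p)=o(1)$ to $\Delta$. In (iii), the offsets $v_i'$ act as a single unitary map, so deleting them does not change $\bar\rho$. The resulting codes have the form in Definition 3. ∎

Since $\gamma<\ln2$, the penalty in (iii) is eventually below one bit for the whole block.

## V. The Number of Levels Needed to Match Random Codes

For $\delta>0$, let $\ell_\delta(n,M)$ be the least $\ell$ for which some $\ell$-level $(n,M)$ code has $\Delta\le\delta$.

**Theorem 3.** *Fix $r,\delta>0$. There is a constant $C$ such that, for all sufficiently large $n$ and $M$ with $\ln M\le rn$,*
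$$\frac{\ln n-C}{4\operatorname{arccosh}(1/s)}\le\ell_\delta(n,M)\le\left\lceil\frac{\ln n+3\ln\ln n}{4\operatorname{arccosh}(1/s)}\right\rceil,\qquad s=1-M^{-1/(n-1)}.$$

*Proof.* Put $\Lambda=\operatorname{arccosh}(1/s)=\ln(1/\kappa)$, which is bounded away from zero. If $\ell$ is the integer on the right, then $\ell=O(\ln n)$ and $n\ell^2\kappa^{4\ell}=O(1/\ln n)$. Theorem 2(i) gives the upper bound.

For the lower bound, put $\ell=\ell_\delta(n,M)$. If $\ln M\le\sqrt n$, then $\kappa\le s\le\sqrt n/(n-1)$, so the left side is at most $1$. We may therefore assume that $\ln M>\sqrt n$, and also that $\ell\le\ln n/(4\Lambda)$.

Let $s'$ and $\kappa'$ be the parameters in Corollary 1. Then $s-s'=O(1/n)$ and $s=\Omega(n^{-1/2})$. Since $|d\Lambda/ds|=1/(s\eta)$, we get $\ell\ln(\kappa/\kappa')=O(n^{-1/2}\ln n)$. Also, $1-\kappa'$ is bounded below. Corollary 1 now gives $n\kappa^{4\ell}=O(1)$, which is the lower bound. ∎

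For example, at one bit per coordinate,
$$\ell_\delta(n,2^n)=\frac{\ln n}{4\ln(2+\sqrt3)}+O(\ln\ln n).$$
For a fixed number of levels, the threshold has no logarithmic slack.

**Corollary 2.** *Fix $\ell\ge1$, and let $n,M\to\infty$ with $\ln M=O(n)$.*

*(i) If $\ln M=o(n^{1-1/(4\ell)})$, then some $\ell$-level $(n,M)$ codes have $\Delta\le o(1)$.*

*(ii) If $\ln M/n^{1-1/(4\ell)}\to\infty$, then every sequence of $\ell$-level $(n,M)$ codes has $\Delta\to\infty$.*

*Proof.* Here $\kappa\asymp\ln M/n$. For each fixed $\delta$, the same holds for $\kappa'$ in Corollary 1. Part (i) follows from Theorem 2, and part (ii) from Corollary 1. ∎

The case $\ell=1$ makes the suggestion of [1] quantitative. Constant modulus costs asymptotically nothing for codes of $o(n^{3/4})$ bits, and it costs an unbounded number of bits beyond that order.

The lower bound also reaches the superexponential sizes of constant-rate CRS codes.

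**Corollary 3.** *Fix $\delta>0$ and $0<R<2/3$. If $p=n^{1+o(1)}$ and $k=Rn+O(1)$, then $\ell_\delta(n,p^k)=\Omega(p^{R/2}\ln n)$.*

*Proof.* In Corollary 1 we have $D'\sim p^{-R}$ and $1-\kappa'\sim\ln(1/\kappa')\sim\sqrt{2D'}$. Taking logarithms gives $4\ell\sqrt{2D'}\ge(1-3R/2-o(1))\ln n$. ∎

## VI. Conclusion and Future Directions

For the uniform source and $\ln M=O(n)$, we determined the number of amplitude levels needed to match random codes, including the leading constant. RS codes over prime fields of size at least $n^2$ attain the upper bound when their symbols are labeled with rescaled Gauss–Laguerre amplitudes and suitable phases.

Several questions remain. The labels in Theorem 2 are found by a random choice, and it would be useful to have explicit labels and an efficient covering algorithm. We do not know whether the term $\gamma$ for linear phases can be removed, or whether fields of size close to $n$ suffice. We also have no construction matching Corollary 3. Finally, the constants in Theorem 1 are too large to say anything about the short codes simulated in [1].

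## References

[1] S. Riasat and H. Mahdavifar, "Covering in Hamming and Grassmann spaces: New bounds and Reed–Solomon-based constructions," arXiv:2512.22911, 2025.

[2] S. A. Gooty, S. Riasat, H. Mahdavifar, and R. W. Heath Jr., "Precoding design for limited-feedback MISO systems via character-polynomial codes," arXiv:2501.06178, 2025.

[3] W. Dai, Y. Liu, and B. Rider, "Quantization bounds on Grassmann manifolds and applications to MIMO communications," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] W. Santipach and M. L. Honig, "Capacity of a multiple-antenna fading channel with a quantized precoding matrix," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] D. J. Love and R. W. Heath Jr., "Equal gain transmission in multiple-input multiple-output wireless systems," *IEEE Trans. Commun.*, vol. 51, 2003.

[6] S.-H. Tsai, "Transmit equal gain precoding in Rayleigh fading channels," *IEEE Trans. Signal Process.*, vol. 57, 2009.

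[7] D. J. Ryan, I. V. L. Clarkson, I. B. Collings, D. Guo, and M. L. Honig, "QAM and PSK codebooks for limited feedback MIMO beamforming," *IEEE Trans. Commun.*, vol. 57, 2009.

[8] J. Choi, Z. Chance, D. J. Love, and U. Madhow, "Noncoherent trellis coded quantization: A practical limited feedback technique for massive MIMO systems," arXiv:1305.4976, 2013.

[9] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," in *Proc. Allerton Conf.*, 2010.

[10] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913, 2024.

[11] T. Karvonen, C. J. Oates, and M. Girolami, "Integration in reproducing kernel Hilbert spaces of Gaussian kernels," *Math. Comp.*, vol. 90, 2021.

[12] D. Braess and W. Hackbusch, "Approximation of $1/x$ by exponential sums in $[1,\infty)$," *IMA J. Numer. Anal.*, vol. 25, 2005.

[13] C. Thommesen, "The existence of binary linear concatenated codes with Reed–Solomon outer codes which asymptotically meet the Gilbert–Varshamov bound," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

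[14] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[15] P. Diaconis and D. Freedman, "A dozen de Finetti-style results in search of a theory," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 23, 1987.

[16] L. Breiman, *Probability*. SIAM, 1992.

[17] G. Paouris and P. Valettas, "A Gaussian small deviation inequality for convex functions," *Ann. Probab.*, vol. 46, 2018.

[18] R. Arratia, L. Goldstein, and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.*, vol. 17, 1989.

[19] O. Ordentlich, "The Voronoi spherical CDF for lattices and linear codes: New bounds for quantization and coding," arXiv:2506.19791.
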